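# A Riccati Equation Solves Multistep Distributionally Robust Probabilistic Prediction up to a Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust probabilistic prediction (DRPP), introduced by Xu and He, seeks the predictive densities with the best worst-case cumulative logarithmic score. When the model error grows with the state, the time steps are coupled, and the global optimum has been unknown. We determine it, up to a term logarithmic in the dimension, for linear nominal dynamics under the small-gain condition. A Riccati equation and a water-filling step yield a Gaussian predictor, Riccati-DRPP. In dimension $d$, no predictor, however nonlinear or history dependent, improves on its guarantee by more than $\frac12\log d$ plus a dimension-free constant per step. The coefficient $\frac12$ is sharp. In contrast, an exact solution of the one-step problem can lose order $d$ per step. Without noise, the optimal loss equals the log-volume of a ball plus the $H_\infty$ entropy of the system, up to a dimension-free constant. Finally, for partially observed systems with bounded disturbances, we prove a robust Kolmogorov–Szegő formula and show that a Kalman filter is optimal up to a term logarithmic in the number of outputs.

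## I. Introduction

### A. Background

A probabilistic predictor reports a probability density function (pdf) for the next state of a stochastic dynamical system (SDS). It is graded by the logarithm of that pdf at the realized state [2]. Xu and He [1] asked for the predictor with the best worst-case cumulative score when the evolution function is known only up to a state-dependent error, and the noise only through bounds on two moments. They derive a Bellman equation for this problem and regard its global solution as intractable. Their two predictors, Noise-DRPP and Eig-DRPP, come from the problem with a single step.

### B. Motivation

If the bound on the model error is constant, the steps decouple. The problem becomes dynamic when the bound grows with the state, as it does whenever the system matrix is uncertain. The system can then use its freedom in two ways. It can be unpredictable now, or it can move to a state where it will have more freedom later.

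A one-step predictor ignores this trade-off, and the optimality gap in [1] does not measure what is lost. That gap requires a uniformly bounded error. For centered noise of covariance $\sigma^2I$ and squared error bound $\Gamma_0$, it equals $\frac d2\log(1+\Gamma_0/(d\sigma^2))$ per step, which is the entire cost attributed to the model error. Neither the form of a globally good predictor nor the leading order of the optimal score was known.

### C. Contributions

We consider linear nominal dynamics, a squared error bound that is quadratic in the state, and the conic moment constraints of [1].

- We solve the multistep problem up to $\frac12\log d$ plus a dimension-free constant per step (Theorems 1 and 2). The predictor is centered at the worst-case closed loop of $H_\infty$ theory, instead of at the nominal prediction.
- We show that the term $\frac12\log d$ is necessary, and identify the cost of state dependence in the noise-free case with the $H_\infty$ entropy (Corollary 1).
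- We show that Noise-DRPP, Eig-DRPP and an exact one-step optimum can all lose about half a bit per coordinate per step (Theorem 3).
- We solve the output prediction problem with bounded disturbances, up to a gap independent of the state and disturbance dimensions (Theorem 4).

The constants are not optimized, so the gap bounds are informative mainly in high dimension. The score guarantee in Theorem 1 is explicit in every dimension.

### D. Organization

Section II reviews related work and Section III collects standard tools. Section IV states the problem and Section V constructs the predictor. Sections VI and VII bound the value function from below and above. Section VIII gives the comparison with one-step predictors and the extension to outputs. Section IX concludes.

## II. Related Work

*a) Minimax prediction and maximum entropy.* The duality between the worst-case logarithmic score and maximum entropy goes back to Topsøe [3] and was developed by Grünwald and Dawid [4]. It does not evaluate the entropy for a given ambiguity set. Static problems with a bounded input appear in amplitude-constrained channels [5], [6] and in misspecified prediction [7]. The water-filling step used below is classical [8]. In those problems the amplitude bound does not depend on earlier inputs.

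*b) Robust filtering and $H_\infty$ entropy.* Riccati equations describe least favorable models under relative-entropy ambiguity, both for filtering [9], [10] and for entropy rates [11]. The $H_\infty$ entropy is known as a design criterion [12] and as a risk-sensitive cost [13]. The S-procedure is lossless for time-invariant constraints summed over time [14]. The constraint in DRPP must instead hold at every step of every trajectory. The two kinds of constraint can have different stability thresholds [15]. We show that, under the small-gain condition, they permit almost the same entropy.

*c) Entropy estimates by transport.* Appendix A uses the change-of-variables computation from Talagrand's transport inequality [16]. Appendix C uses a discrete form of the bound of relative entropy by the energy of an adapted drift [17], [18]. The new ingredient is a causal rounding of a Gaussian process into the admissible trajectories, which form a nonconvex set in general.

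## III. Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$. Differential entropy is $h$, relative entropy is $\mathrm{KL}$, and $\omega_d$ is the volume of the unit ball. The letter $c$ denotes absolute constants, and $X\lesssim Y$ means $X\le cY$. A term $O(1)$ may depend on the system and the initial state, but not on the horizon $T$.

### A. Entropy and Concentration

Let $y$ have finite entropy and a finite second moment. For every pdf $q$ and every $S\succ0$,

$$\mathbb E\log q(y)\le -h(y),\qquad h(y)=\tfrac12\log\det(2\pi S)+\tfrac12\mathbb E\|y\|^2_{S^{-1}}-\mathrm{KL}\big(y\,\|\,\mathcal N(0,S)\big).\tag{1}$$

Let $g$ be a Gaussian vector with any mean, possibly degenerate, and let $s^2=\mathbb E\|g\|^2$. The Gaussian Poincaré inequality gives

$$\mathbb E(\|g\|-s)^2=2s(s-\mathbb E\|g\|)\le2\operatorname{Var}\|g\|\le2\|\operatorname{Cov}g\|.\tag{2}$$

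### B. Bounded Real Lemma

**Lemma 1** ([19], [20]). *Let $A$ be Schur stable and $G(z)=C(zI-A)^{-1}B$. Suppose that $\Lambda$ is symmetric and $\Lambda-G^*G\succeq\delta I\succ0$ on the unit circle. There is a unique $P\succeq0$, continuous in $\Lambda$, such that*

$$M:=\Lambda-B^\top PB\succ0,\qquad K:=M^{-1}B^\top PA,\qquad P=C^\top C+A^\top PA+K^\top MK,\tag{3}$$

*and $A+BK$ is Schur stable.*

Expanding the squares gives, for all $x$ and $v$,

$$\|v-Kx\|_M^2=\|v\|_\Lambda^2-\|Cx\|^2+\|x\|_P^2-\|Ax+Bv\|_P^2.\tag{4}$$

Summing (4) along a square-summable trajectory of $x_{k+1}=Ax_k+Bv_k$ with $x_0=0$ gives

$$\sum_k\|v_k-Kx_k\|_M^2\ge\delta\sum_k\|v_k\|^2.\tag{5}$$

Thus the stable causal filter from $M^{1/2}(v-Kx)$ to $v$ has gain at most $\delta^{-1/2}$. An impulse input shows that $M\succeq\delta I$.

## IV. Problem Formulation

### A. System and Ambiguity Set

Fix a linear control policy and let $A$ be the nominal closed-loop matrix. Starting from a given $x_0\in\mathbb R^d$, the true system is

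$$x_{k+1}=Ax_k+b_k+w_k,$$

where $b_k$ is the model error and $w_k$ is the noise. Put $\rho(x)=(R^2+\|Cx\|^2)^{1/2}$.

**Definition 1** (Admissible SDS). An SDS is admissible if $(x_k,b_k)$ is adapted to a filtration $(\mathcal G_k)$ and, with $a_k=\mathbb E[w_k\mid\mathcal G_k]$, almost surely

$$\|b_k\|\le\rho(x_k),\qquad\|a_k\|^2_{\Sigma^{-1}}\le\alpha,\qquad\mathbb E[w_kw_k^\top\mid\mathcal G_k]\preceq\Sigma.\tag{6}$$

This is the ambiguity set of [1, Definition 2], which extends that of [21], with zero nominal noise mean and

$$\gamma_0=\rho^2,\qquad\Sigma=\gamma_2\bar\Sigma,\qquad\alpha=\gamma_1/\gamma_2,\qquad\gamma_3=0.$$

The linear experiments of [1] use a radius of this form, capped at a constant.

**Assumption 1** (Small gain). $A$ is Schur stable, and $G(z)=C(zI-A)^{-1}$ satisfies $\theta:=\max_{|z|=1}\|G(z)\|<1$.

**Assumption 2** (Noise). Either $\Sigma\succ0$ has condition number $\kappa$ and $0\le\alpha<1$, or $\Sigma=0$ and $R>0$. In the second case $w_k\equiv0$, and we set $\kappa=1$ and $\alpha=0$.

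### B. Problem of Interest

A predictor $\mathscr F$ measurably assigns a pdf $q_k$ to each history $x_{0:k}$. Its worst-case score and the robust value are

$$V_T^{\mathscr F}=\inf_{\text{admissible SDS}}\ \mathbb E\sum_{k=0}^{T-1}\log q_k(x_{k+1}),\qquad V_T^*=\sup_{\mathscr F}V_T^{\mathscr F}.$$

An undefined expectation counts as $-\infty$. Both players may use the history here, while both are Markov in [1]. Remark 2 shows that Theorems 1 and 2 hold in either formulation.

## V. Main Methodology

We first turn (6) into a single budget for a suitable innovation. We then find the Gaussian process that spends this budget best.

### A. A Budget for the Innovation

Set $\delta=(1-\theta)/2$ and $\mu_0=\|\Sigma\|/(1-\theta)$. For $\mu\ge\mu_0$, let $\Lambda=(I+\Sigma/\mu)^{-1}$. Diagonalizing $\Sigma$ verifies the identity

$$\|b\|^2+\mu\|a\|^2_{\Sigma^{-1}}-\|b+a\|_\Lambda^2=\|b-\mu\Sigma^{-1}a\|^2_{I-\Lambda}\ge0.\tag{7}$$

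If $\alpha=0$, we take $\Lambda=I$ and omit all terms containing $\mu$.

We have $(2-\theta)^{-1}I\preceq\Lambda\preceq I$ and $(2-\theta)^{-1}-\theta^2\ge\delta$. Lemma 1 with $B=I$ therefore supplies $P$, $M$, $K$ and a stable matrix $F=A+K$.

For an admissible SDS, define

$$v_k=b_k+a_k,\qquad e_k=v_k-Kx_k,\qquad\hat w_k=w_k-a_k.$$

Then $x_{k+1}-Fx_k=e_k+\hat w_k$. Since $\hat w_k$ is conditionally centered, (4) gives

$$\mathbb E\|e_k\|_M^2=\mathbb E\Big[\|v_k\|_\Lambda^2-\|Cx_k\|^2+\|\hat w_k\|_P^2+\|x_k\|_P^2-\|x_{k+1}\|_P^2\Big].\tag{8}$$

By (6) and (7), the first three terms together have expectation at most

$$\beta:=R^2+\mu\alpha+\operatorname{tr}(P\Sigma).$$

The last two terms telescope.

### B. Water-Filling

Write $M^{1/2}\Sigma M^{1/2}=U\operatorname{diag}(\sigma_i)U^\top$ with $U$ orthogonal. Let $\ell\ge\min_i\sigma_i$ solve $\sum_i(\ell-\sigma_i)_+=\beta$, and define

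$$S=M^{-1/2}U\operatorname{diag}(\max\{\ell,\sigma_i\})U^\top M^{-1/2},\qquad N=S-\Sigma,\qquad H=\tfrac12\log\det(2\pi eS).\tag{9}$$

By construction,

$$N\succeq0,\qquad S^{-1}\preceq M/\ell,\qquad(M/\ell-S^{-1})N=0,\qquad\operatorname{tr}(MN)=\beta.\tag{10}$$

### C. The Reference Process

Let $\eta_k\sim\mathcal N(0,N)$ and $w_k^\circ\sim\mathcal N(0,\Sigma)$ be independent white sequences. The reference process is the stationary solution of

$$x^\circ_{k+1}=Ax_k^\circ+v_k^\circ+w_k^\circ,\qquad v_k^\circ=Kx_k^\circ+\eta_k.\tag{11}$$

Split $v^\circ_k$ into $b_k^\circ=\Lambda v_k^\circ$ and $a_k^\circ=(I-\Lambda)v_k^\circ=\Sigma b_k^\circ/\mu$. This pair makes (7) vanish. Let $\alpha^\circ(\mu)=\mathbb E\|a_k^\circ\|^2_{\Sigma^{-1}}$, which is computed from a Lyapunov equation. When $\alpha=0$ we have $\alpha^\circ=0$.

It remains to choose $\mu$ when $\alpha>0$. The function $\alpha^\circ$ is continuous. By (5), it is at most $\|\Sigma\|\operatorname{tr}(MS)/(\delta\mu^2)$, which tends to zero because $\operatorname{tr}(MS)$ grows linearly in $\mu$. Take $\mu=\mu_0$ if $\alpha^\circ(\mu_0)\le\alpha$. Otherwise take a root of $\alpha^\circ(\mu)=\alpha$. In both cases,

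$$\alpha^\circ\le\alpha,\qquad\mu(\alpha-\alpha^\circ)\le\mu_0.\tag{12}$$

## VI. Value Function Lower Bound

**Algorithm 1** (Riccati-DRPP, $\mathscr F_{\rm Ric}$).

1. Offline, solve (3) and compute $S$ from (9). If $\alpha>0$, choose $\mu$ by the scalar search above.
2. At step $k$, predict $q_k=\mathcal N(Fx_k,S)$.

**Theorem 1** (Guarantee of Riccati-DRPP). *Under Assumptions 1 and 2, for every $T$,*

$$V_T^*\ge V_T^{\mathscr F_{\rm Ric}}\ge-TH-\frac{\|x_0\|_P^2}{2\ell}.$$

*Proof.* By (10) and (8), every admissible SDS satisfies

$$\sum_{k<T}\mathbb E\|x_{k+1}-Fx_k\|^2_{S^{-1}}\le T\operatorname{tr}(S^{-1}\Sigma)+\frac1\ell\sum_{k<T}\mathbb E\|e_k\|_M^2\le T\operatorname{tr}(S^{-1}\Sigma)+\frac{T\beta+\|x_0\|_P^2}{\ell}.$$

Since $\beta/\ell=\operatorname{tr}(S^{-1}N)$, the right side is $Td+\|x_0\|_P^2/\ell$. Substituting into the Gaussian log-density proves the claim. ∎

The shift $Kx_k$ from the nominal prediction is the part of the model error that a least favorable system uses to enlarge its future ambiguity. Although adversarial, this part is predictable.

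**Remark 1** (Choice of the policy). For $\alpha=0$, $H$ is the maximum of $\frac12\log\det(2\pi e(\Sigma+N))$ over $N\succeq0$ with $\operatorname{tr}N\le R^2+\operatorname{tr}(P(\Sigma+N))$. It is therefore nondecreasing in $P$. Under the usual regularity conditions, the central $H_\infty$ state feedback has the smallest $P$ among linear policies satisfying Assumption 1 [22]. It thus maximizes the guaranteed score rate in that class. This addresses the linear version of the joint design question in [1, Remark 1].

## VII. Value Function Upper Bound

The reference process has entropy rate $H$, but it is not admissible, because its model error is unbounded. Correcting the error at one step changes the radius at all later steps. The main theorem shows that all these corrections can be made at a small cost in entropy.

**Theorem 2** (Global optimality gap). *Under Assumptions 1 and 2,*

$$V_T^*\le-T(H-\Gamma)+O(1),\qquad\Gamma=\frac12\log d+\frac12\log\frac1{1-\alpha}+\frac{c\,\kappa^2}{(1-\theta)^6}.$$

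*Consequently, $V_T^*-V_T^{\mathscr F_{\rm Ric}}\le T\Gamma+O(1)$. If $R^2\le\operatorname{tr}\Sigma$, the term $\frac12\log d$ can be deleted.*

*Proof.* See Appendix A. ∎

**Remark 2** (The Markov formulation). Riccati-DRPP belongs to the predictor class of [1], so Theorem 1 applies there. For Theorem 2 with $\Sigma\succ0$, the SDS built in Appendix A has conditional noise law $\mathcal N(a_k,\Sigma-a_ka_k^\top)$. Its second moment is exactly $\Sigma$, so every $\gamma_3\le\gamma_2$ is allowed.

The score of a Markov predictor depends only on the laws of the pairs $(x_k,x_{k+1})$. These laws are preserved if $(b_k,a_k)$ is drawn from its conditional law given $x_k$, using an independent seed at each step. The conditional expected scores are bounded above by (1), so some fixed choice of seeds gives no larger score. That choice is a Markov system in the ambiguity set of [1].

**Corollary 1** ($H_\infty$ entropy and sharpness). *Let $\Sigma=0$, and define*

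$$H_0=\log(\omega_dR^d)-\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\big(I-G(e^{i\omega})^*G(e^{i\omega})\big)\,d\omega.$$

*Then*

$$-TH_0-O(1)\le V_T^*\le-TH_0+\frac{cT}{(1-\theta)^6}+O(1).$$

*Moreover, $H-H_0\ge\frac12\log(\pi d)$. Hence the coefficient of $\log d$ in Theorem 2 cannot be reduced.*

*Proof.* See Appendix B. ∎

**Remark 3.** Assumption 1 cannot simply be dropped. Take $A=aI$ and $C=\gamma I$ with $0\le a<1<a+\gamma$, and let $x_0\ne0$. The system may draw $x_{k+1}$ uniformly from the ball of radius $\varepsilon\|x_k\|$ about $(a+\gamma-\varepsilon)x_k$. For small $\varepsilon$ the state grows geometrically, so $V_T^*/T\to-\infty$.

## VIII. Comparison and Extension

### A. Comparison with One-Step Predictors

Call a predictor *radial* if $q_k(y)$ depends on $y$ only through $\|y-Ax_k\|$. It may depend arbitrarily on the history. When $\Sigma$ is a multiple of $I$, Noise-DRPP and Eig-DRPP are radial. An exact solution of the one-step problem can also be taken radial, because averaging a pdf over rotations does not decrease its worst-case one-step score.

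**Theorem 3** (One-step prediction loses order $d$). *Let $d\ge2$, $A=\frac12I$, $C=\sqrt{5/24}\,I$, $R^2=d$, $\Sigma=I$, $\alpha=0$ and $x_0=0$.*

*i) Riccati-DRPP predicts $\mathcal N(\frac34x_k,3I)$. Its long-run optimality gap per step is at most an absolute constant.*

*ii) Every radial predictor $\mathscr F$ satisfies*

$$\liminf_{T\to\infty}\frac{V_T^{\mathscr F_{\rm Ric}}-V_T^{\mathscr F}}{T}\ge\frac d2\log2-\frac12\log(\pi d)-6.$$

*Proof.* Direct substitution gives $\theta^2=5/6$, $P=I/3$, $K=I/4$ and $S=3I$. Since $R^2=\operatorname{tr}\Sigma$, Theorem 2 proves i).

For ii), let $Z$ be uniform on the shell $1-1/d\le\|z\|\le1$, and fix a unit vector $u$. Choose $w_k=0$ and $b_k=s_k\rho(x_k)u$, where the $s_k$ are independent copies of $\|Z\|$. A radial predictor has the same conditional expected score as if the error were $\rho(x_k)Z$. By (1), this score is at most

$$-d\log\rho(x_k)-\log\omega_d+\tfrac12.$$

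The states are nonnegative multiples of $u$, and $\|x_{k+1}\|\ge\frac12\|x_k\|+(1-1/d)\rho(x_k)$. By monotonicity, $\rho(x_k)^2$ dominates a deterministic sequence with limit

$$\frac{d}{1-\frac56(1-1/d)^2}\ge\frac{6d}{1+10/d}.$$

Stirling's formula now bounds the long-run score by $-\frac d2\log(12\pi e)+\frac12\log(\pi d)+6$. Comparing with $H=\frac d2\log(6\pi e)$ and using Theorem 1 proves ii). ∎

### B. Extension: Output Prediction

Suppose now that only an output $y_k\in\mathbb R^p$ is observed. Let the model error and the process and measurement disturbances share one bound:

$$x_{k+1}=Ax_k+Bb_k,\qquad y_k=C_yx_k+Db_k,\qquad\|b_k\|\le\rho(x_k),\qquad x_0=0.\tag{13}$$

Assume $R>0$, $DD^\top\succ0$ and $BD^\top=0$. In this subsection and in Appendix C, put

$$G(z)=C(zI-A)^{-1}B,\qquad J(z)=C_y(zI-A)^{-1}B+D.$$

A predictor reports a pdf for $y_k$ given $y_{0:k-1}$, for $0\le k<T$. The values $V_T^{\mathscr F}$ and $V_T^*$ are defined as before.

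Apply Lemma 1 with $\Lambda=I$. Let *Kalman-DRPP*, $\mathscr F_{\rm Kal}$, report the predictive pdfs of the Kalman filter for the state and output equations in (13), under the fictitious input model

$$b_k=Kx_k+e_k,\qquad e_k\ \text{i.i.d. }\mathcal N\big(0,(R^2/p)M^{-1}\big).$$

**Theorem 4** (Robust Kolmogorov–Szegő formula). *Let $A$ be Schur stable and $\theta=\max_{|z|=1}\|G(z)\|<1$. Define*

$$H_y=\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\Big(\frac{2\pi eR^2}{p}\,J(I-G^*G)^{-1}J^*\Big)\,d\omega,$$

*with the transfer functions evaluated at $e^{i\omega}$. Then*

$$-H_y\le\liminf_{T\to\infty}\frac{V_T^{\mathscr F_{\rm Kal}}}{T}\le\limsup_{T\to\infty}\frac{V_T^*}{T}\le-H_y+\frac{c}{(1-\theta)^3}\log\frac{2p}{1-\theta}.$$

*The lower bound holds uniformly over individual admissible trajectories.*

*Proof.* See Appendix C. ∎

The order $\log p$ is necessary already for $y_k=b_k$ with a constant radius, where the optimal pdf is uniform on a ball.

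## IX. Conclusion

Under the small-gain condition, multistep DRPP with linear nominal dynamics reduces to a Riccati equation, up to a gap that is logarithmic in the dimension. The coupling between steps affects the score at order $d$, so one-step designs can miss a leading-order effect. For bounded disturbances the same conclusion holds under partial observation, with a Kalman filter as the predictor.

We have not determined the best dependence of the gaps on $\theta$ and $\kappa$. Nonlinear nominal dynamics, and output prediction with both bounded and moment-constrained disturbances, are not covered here.

## Appendix A. Proof of Theorem 2

We round the reference process into an admissible SDS, and then estimate the two variable terms of the entropy formula (1).

**Step I: the reference process is close to the constraint.** Rescaling the state by $\ell^{-1/2}$ changes $-V_T^*/T$ and $H$ by the same constant. We may therefore assume $\ell=1$.

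Since $\delta I\preceq M\preceq I$ and $\min_i\sigma_i\le1$, we have $\|\Sigma\|\le\kappa/\delta$ and

$$\chi:=\|M^{1/2}SM^{1/2}\|=\max\{1,\max_i\sigma_i\}\le\kappa/\delta.$$

The sequence $v^\circ+w^\circ-Kx^\circ$ is white with covariance $S$. By (5), the spectral density of $v^\circ+w^\circ$ is at most $(\chi/\delta)I$. The same bound holds for $Cx^\circ=G(v^\circ+w^\circ)$. Also, $w_k^\circ$ is independent of $v_k^\circ$. With $\nu=\kappa/\delta^2$, it follows that

$$\|\operatorname{Cov}v_k^\circ\|,\ \|\operatorname{Cov}b_k^\circ\|,\ \|\operatorname{Cov}Cx_k^\circ\|\le\chi/\delta\le\nu,\qquad 1,\ \|\Sigma\|,\ \mu_0,\ \mathbb E\|a_k^\circ\|^2\le\nu.\tag{14}$$

Identity (8) also holds for the stationary process (11), with $e_k=\eta_k$ and $\hat w_k=w_k^\circ$. Together with (10), it gives $\mathbb E\|v_k^\circ\|_\Lambda^2=\mathbb E\rho(x_k^\circ)^2+\mu\alpha$. By (7) and (12),

$$\mathbb E\|b_k^\circ\|^2-\mathbb E\rho(x_k^\circ)^2=\mu(\alpha-\alpha^\circ)\in[0,\nu].$$

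Put $t_k=\|v_k^\circ\|$, so that $|t_k-\|b_k^\circ\||\le\|a_k^\circ\|$. Applying (2) to $b_k^\circ$ and to $(R,Cx_k^\circ)$ yields

$$\mathbb E\big(\rho(x_k^\circ)-t_k\big)^2\lesssim\nu.\tag{15}$$

We distinguish *Case A*, where $\|\Sigma\|>\delta/16$, from *Case B*, where $\|\Sigma\|\le\delta/16$. In Case B all $\sigma_i<1$, so

$$\chi=1,\qquad S=M^{-1},\qquad N\succeq\tfrac12M^{-1},\qquad R^2=d-\operatorname{tr}(\Lambda\Sigma)-\mu\alpha.$$

In that case $\operatorname{tr}\Sigma\le d/32$ and $\mu_0\le1/32$. Moreover,

$$(\mu\alpha^\circ)^2\le\mu^2\alpha^\circ=\mathbb E\|b_k^\circ\|_\Sigma^2\le d/16.$$

By (12), Case B therefore implies $R^2\ge d/2>\operatorname{tr}\Sigma$.

**Step II: an admissible SDS.** Define the true process recursively from $x_0$. Write $\rho_k=\rho(x_k)$ and set $b_k=r_kv_k^\circ/t_k$, using a fixed unit direction if $t_k=0$. With $\varsigma(s)=(1+e^{-s})^{-1}$, choose

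$$r_k=\rho_k\quad\text{(Case A)},\qquad r_k=\min\Big\{2t_k,\ \rho_k-\frac{\varsigma(\rho_k-t_k)}{4\rho_k}\Big\}\quad\text{(Case B)}.\tag{16}$$

In Case B we have $\rho_k^2\ge1/2$, so the second entry of the minimum lies in $[\rho_k/2,\rho_k]$.

Let $\zeta_k=|\rho_k-t_k|$. If the first entry is the smaller one, then $t_k\le\rho_k/2\le\zeta_k$. Hence, in all cases,

$$\|b_k-v_k^\circ\|\le\zeta_k+1,\qquad0\le\rho_k^2-\|b_k\|^2\le\tfrac12+4\zeta_k^2.\tag{17}$$

If $\alpha^\circ=0$, set $w_k=w_k^\circ$. Otherwise let $n_k=a_k^\circ/\|a_k^\circ\|_{\Sigma^{-1}}$, which is defined almost surely, and set

$$a_k=\sqrt{\alpha^\circ}\,n_k,\qquad w_k=a_k+w_k^\circ-\big(1-\sqrt{1-\alpha^\circ}\big)\,n_kn_k^\top\Sigma^{-1}w_k^\circ.$$

Let $\mathcal H_k$ be generated by $x_0^\circ$ and $(\eta_j,w_j^\circ)_{0\le j<k}$, and let $\mathcal G_k$ be generated by $\mathcal H_k$ and $\eta_k$. Given $\mathcal G_k$, the noise has law $\mathcal N(a_k,\Sigma-a_ka_k^\top)$. The SDS is therefore admissible. We also have

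$$\|a_k\|^2\le\nu,\qquad\mathbb E\|w_k-w_k^\circ\|^2\lesssim\nu,\qquad\mu\,\mathbb E\|a_k-a_k^\circ\|^2_{\Sigma^{-1}}\le2\nu.\tag{18}$$

The last bound is (2) applied to $\Sigma^{-1/2}a_k^\circ=\Sigma^{1/2}b_k^\circ/\mu$, together with $\mu\ge\|\Sigma\|$.

**Step III: the corrections do not accumulate.** Let $\mathcal E_T$ denote any quantity of the form $cT\nu/\delta^2+O(1)$. Define

$$\tilde x_k=x_k-x_k^\circ,\qquad\psi_k=b_k+w_k-v_k^\circ-w_k^\circ.$$

Then $\tilde x_{k+1}=A\tilde x_k+\psi_k$, and

$$\|\psi_k\|\le\zeta_k+1+\|w_k-w_k^\circ\|,\qquad\zeta_k\le|\rho(x_k^\circ)-t_k|+\|C\tilde x_k\|.$$

Use the norm $\|f\|_T^2=\sum_{k<T}\mathbb E\|f_k\|^2$, which is finite for all these sequences. Assumption 1 gives $\|C\tilde x\|_T\le\theta\|\psi\|_T+O(1)$. By (15) and (18), $(1-\theta)\|\psi\|_T\le c\sqrt{T\nu}+O(1)$. Hence

$$\|\psi\|_T^2+\|\zeta\|_T^2\le\mathcal E_T.\tag{19}$$

Summing (4) along $(\tilde x,\psi)$ gives

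$$\sum_{k<T}\|\psi_k-K\tilde x_k\|_M^2+\|\tilde x_T\|_P^2\le\sum_{k<T}\|\psi_k\|^2+\|\tilde x_0\|_P^2.$$

Put $\varphi_k=b_k-Kx_k-\eta_k=\psi_k-K\tilde x_k-(w_k-w_k^\circ)$. Since $x^\circ$ is stationary, we obtain

$$\sum_{k<T}\mathbb E\|\varphi_k\|_M^2+\mathbb E\|x_T\|_P^2\le\mathcal E_T.\tag{20}$$

**Step IV: the budget is almost exhausted.** The quadratic form (7) is unchanged when $(b_k^\circ,a_k^\circ)$ is subtracted from its argument. Therefore

$$\|v_k\|_\Lambda^2\ge\|b_k\|^2+\mu\alpha^\circ-\|b_k-b_k^\circ\|^2-\mu\|a_k-a_k^\circ\|^2_{\Sigma^{-1}}.$$

Here $\|b_k-b_k^\circ\|\le\zeta_k+1+\|a_k^\circ\|$. Also $\mathbb E\|\hat w_k\|_P^2\ge\operatorname{tr}(P\Sigma)-\nu$, because $P\preceq I$. Insert these bounds into (8), and use (12) and (17)–(20). This gives

$$\sum_{k<T}\mathbb E\|e_k\|_M^2\ge T\beta-\mathcal E_T.$$

Now $e_k=\eta_k+\varphi_k+a_k$, and $(M-S^{-1})\eta_k=0$ by (10). Thus $\|e_k\|^2_{S^{-1}}\ge\|e_k\|_M^2-\|\varphi_k+a_k\|_M^2$. Furthermore, $\mathbb E\|\hat w_k\|^2_{S^{-1}}\ge\operatorname{tr}(S^{-1}\Sigma)-1$ and $\beta+\operatorname{tr}(S^{-1}\Sigma)=d$. The innovation $\xi_k=x_{k+1}-Fx_k$ therefore satisfies

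$$\sum_{k<T}\mathbb E\|\xi_k\|^2_{S^{-1}}\ge Td-\mathcal E_T.\tag{21}$$

**Step V: the innovation is almost Gaussian.** Let $D_k$ be the expected relative entropy of the conditional law of $\xi_k$ given $\mathcal H_k$, with respect to $\mathcal N(0,S)$.

*Case A.* Given $\mathcal G_k$, the innovation has law $\mathcal N(\eta_k+\varphi_k+a_k,\Sigma-a_ka_k^\top)$. Compare it with $\mathcal N(\eta_k,\Sigma)$, whose average over $\eta_k$ is $\mathcal N(0,S)$. Convexity of relative entropy gives

$$D_k\le\tfrac12\mathbb E\|\varphi_k+a_k\|^2_{\Sigma^{-1}}+\tfrac12\log\frac1{1-\alpha}.$$

In this case $\Sigma^{-1}\preceq16\kappa\delta^{-2}M$. Hence

$$\sum_{k<T}D_k\le\frac T2\log\frac1{1-\alpha}+\frac{cT\kappa^2}{\delta^6}+O(1).\tag{22}$$

*Case B.* Write $\xi_k=(\eta_k+\varphi_k)+w_k$, and compare the pair of summands with $\mathcal N(0,N)\otimes\mathcal N(0,\Sigma)$. By data processing and the chain rule, $D_k$ is at most the sum of two contributions. The second summand contributes at most

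$$\mathrm{KL}\big(\mathcal N(a_k,\Sigma-a_ka_k^\top)\,\|\,\mathcal N(0,\Sigma)\big)=\tfrac12\log\frac1{1-\alpha^\circ}.$$

For the first summand, condition on $\mathcal H_k$ and drop the index $k$. Up to translations, $\eta\mapsto\eta+\varphi$ is the radial map (16). This map is injective and Lipschitz. Almost everywhere, its Jacobian has the positive eigenvalues $r/t$, with multiplicity $d-1$, and $r'=\partial r/\partial t$.

Let $f(s)=s-1-\log s$. Change variables and use Gaussian integration by parts, $\mathbb E\,\eta^\top N^{-1}\varphi=\mathbb E\operatorname{div}\varphi$. This gives

$$\mathrm{KL}\big(\eta+\varphi\,\|\,\mathcal N(0,N)\big)=\mathbb E\Big[\tfrac12\|\varphi\|^2_{N^{-1}}+(d-1)f(r/t)+f(r')\Big].$$

The first term is at most $\|\varphi\|_M^2$. On the branch $r=2t$, the other two terms sum to $d\,f(2)\le3\zeta^2$, since $\zeta^2\ge\rho^2/4\ge d/8$.

On the other branch, $s=r/t\le2$ and $r\ge\rho/2$. Therefore

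$$f(s)\le\frac{(s-1)^2}{s}=\frac{s(r-t)^2}{r^2}\le\frac{16(\zeta+1)^2}{d}.$$

On this branch we also have $e^{-\zeta}/(16\rho)\le r'\le1$, so $f(r')\le\log(16\rho)+\zeta$.

Finally, $\rho\le t+\zeta$ implies $\log\rho\le\frac12\log d+(t^2+\zeta^2)/d$, and $\mathbb Et_k^2\le d\nu$. Averaging over $\mathcal H_k$ and using (19) and (20), we obtain

$$\sum_{k<T}D_k\le\frac T2\log\frac d{1-\alpha}+\mathcal E_T.\tag{23}$$

**Step VI: conclusion.** The history $x_{0:k}$ is $\mathcal H_k$-measurable. Applying (1) conditionally, every predictor satisfies, on this SDS,

$$\mathbb E\sum_{k<T}\log q_k(x_{k+1})\le-\frac T2\log\det(2\pi S)-\frac12\sum_{k<T}\mathbb E\|\xi_k\|^2_{S^{-1}}+\sum_{k<T}D_k.$$

Equations (21)–(23) prove the bound. If $R^2\le\operatorname{tr}\Sigma$, Case B cannot occur, and (22) contains no $\log d$. ∎

## Appendix B. Proof of Corollary 1

Here $\Lambda=I$ and $\ell=R^2/d$. Rescale so that $R^2=d$, which gives $S=M^{-1}$.

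By (4), $I-G^*G=W^*W$ on the unit circle, where $W(z)=M^{1/2}(I-K(zI-A)^{-1})$. Both $W$ and $W^{-1}$ are stable and causal. Jensen's formula therefore gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log\det(I-G^*G)\,d\omega=\log\det M.$$

Consequently,

$$H-H_0=\Delta_d:=\tfrac d2\log(2\pi e/d)-\log\omega_d.$$

Stirling's formula gives $0\le\Delta_d-\frac12\log(\pi d)\le1/(6d)$. The upper bound on $V_T^*$ now follows from Theorem 2.

For the lower bound, use the predictor

$$q(y\mid x)=Z(x)^{-1}\exp\big(\tfrac12\|y\|_P^2\big)\,\mathbf 1\{\|y-Ax\|\le\rho(x)\},$$

where $Z(x)$ is the normalizing constant. By (4), with $b\sim\mathcal N(Kx,M^{-1})$,

$$Z(x)=e^{H+\|x\|_P^2/2}\ \mathbb E\Big[e^{(\|b\|^2-\rho(x)^2)/2}\,\mathbf 1\{\|b\|\le\rho(x)\}\Big].$$

The expectation is twice the density, at $\rho(x)^2$, of the sum of $\|b\|^2$ and an independent $\chi_2^2$ variable.

Since $M^{-1}\succeq I$, the law of $\|b\|^2$ is a mixture of noncentral $\chi_d^2$ laws, and hence of the laws $\chi^2_{d+2j}$ with $j\ge0$. The sum is thus distributed as a $\chi^2_{d+2}$ variable plus an independent variable. Its density is at most the maximum of the $\chi^2_{d+2}$ density. That maximum is attained at $d$ and equals $\frac12e^{-\Delta_d}$.

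It follows that, on every admissible transition,

$$\log q(x_{k+1}\mid x_k)\ge-H_0+\tfrac12\|x_{k+1}\|_P^2-\tfrac12\|x_k\|_P^2.$$

Summing over $k$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

Rescale so that $R^2=p$. Put $\delta=(1-\theta)/2$ and $L=p/\delta\ge2$.

Stack the disturbances into $b=(b_k)_{k<T}$. Let $\mathcal T$ and $\mathcal J$ be the block Toeplitz matrices mapping $b$ to $(Cx_k)_{k<T}$ and to $(y_k)_{k<T}$. The matrix $\mathcal T$ is strictly block lower triangular, and $\|\mathcal T\|\le\theta$. Set $\Omega=I-\mathcal T^\top\mathcal T$.

**Step I: the guarantee.** Define the symmetric matrix $\Omega'$ by $b^\top\Omega'b=\sum_{k<T}\|b_k-Kx_k\|_M^2$. By (4), this form equals $b^\top\Omega b-\|x_T\|_P^2$. Thus $\Omega-\Omega'$ has rank bounded in $T$. With (5), we get $\delta I\preceq\Omega'\preceq\Omega\preceq I$. Let

$$\mathcal S=\mathcal J\Omega^{-1}\mathcal J^\top,\qquad\mathcal S'=\mathcal J\Omega'^{-1}\mathcal J^\top.$$

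Both matrices dominate $\mathcal J\mathcal J^\top\succeq I\otimes DD^\top$, because $BD^\top=0$.

The product of the predictive pdfs of Kalman-DRPP is the pdf of $\mathcal N(0,\mathcal S')$. The matrix $\Omega'^{-1/2}\mathcal J^\top\mathcal S'^{-1}\mathcal J\Omega'^{-1/2}$ is an orthogonal projection. Hence every admissible $b$ satisfies

$$\|\mathcal Jb\|^2_{\mathcal S'^{-1}}\le b^\top\Omega'b\le b^\top\Omega b\le pT.$$

Its cumulative score is therefore at least $-\frac12\log\det(2\pi e\mathcal S')$.

**Step II: Toeplitz limits.** Two matrix sequences are asymptotically equivalent if they are bounded in operator norm and their difference has squared Frobenius norm $o(T)$. We use the following standard facts [23]. Equivalence to block Toeplitz matrices with continuous symbols is preserved by sums, products and uniformly bounded inverses, with the same operations applied to the symbols. For a uniformly positive definite sequence, it implies that $T^{-1}\log\det$ converges to the mean log-determinant of the symbol.

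Both $\mathcal S$ and $\mathcal S'$ have the symbol $\Phi_y=J(I-G^*G)^{-1}J^*$. Hence

$$\frac1{2T}\log\det(2\pi e\mathcal S)\to H_y,\qquad\frac1{2T}\log\det(2\pi e\mathcal S')\to H_y.\tag{24}$$

This proves the lower bound in the theorem.

For the upper bound, let $Y\sim\mathcal N(0,\mathcal S)$ and $g=\Omega^{-1}\mathcal J^\top\mathcal S^{-1}Y$. With $\Pi=\Omega-\mathcal J^\top\mathcal S^{-1}\mathcal J$, we have

$$\mathcal Jg=Y,\qquad\operatorname{Cov}g\preceq\Omega^{-1}\preceq I/\delta,\qquad0\preceq\Pi\preceq I,\qquad\Pi g=0.\tag{25}$$

The symbol of $\operatorname{Cov}g$ is $\Phi=(I-G^*G)^{-1}J^*\Phi_y^{-1}J(I-G^*G)^{-1}$. It satisfies $\operatorname{tr}((I-G^*G)\Phi)=p$. Let $\bar n\le L$ be the mean of $\operatorname{tr}\Phi$ over the unit circle, and put $n_k=\mathbb E\|g_k\|^2$ and $n_k'=p+\mathbb E\|(\mathcal Tg)_k\|^2$. Asymptotic equivalence gives

$$\frac1T\sum_{k<T}\big[(n_k-\bar n)^2+(n_k'-\bar n)^2\big]\to0.\tag{26}$$

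From now on $T$ is sufficiently large.

**Step III: rounding at successive scales.** The vector $g$ may be degenerate, so the density argument of Appendix A is unavailable. Instead, we build the disturbance from shrinking Gaussian increments. Each correction is then smoothed by the next increment.

Let $g^1,g^2,\dots$ be independent copies of $g$, and set

$$s_j=2^{-j/2},\qquad\varepsilon=\frac1{2L},\qquad j_0=\lceil4\log_2L\rceil.$$

Let $\tau_j=0$ for $j\le j_0$, and $\tau_j=\varepsilon/(2(j-j_0)^2)$ for $j>j_0$. Then $\sum_j\tau_j\le\varepsilon$. Define

$$\rho_k^j(b)=\big((1-2^{-j})p+\|(\mathcal Tb)_k\|^2\big)^{1/2},\qquad f_k^j(b)=\|b_k\|-(1-\varepsilon)\rho_k^j(b).$$

Start from $b^0=0$, and put $\tilde b^j=b^{j-1}+s_jg^j$. Obtain $b^j$ from $\tilde b^j$ by treating the blocks in the order $k=0,1,\dots$. Move block $k$ radially, in a fixed direction if it is zero, by the least amount that achieves

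$$|f_k^j(b^j)|\le\tau_1+\dots+\tau_j.\tag{27}$$

This is possible because $\rho_k^j$ depends only on earlier blocks.

Write $\psi^j=b^j-\tilde b^j$ and $X_k^j=(|f_k^j(\tilde b^j)|-\tau_1-\dots-\tau_j)_+$. Then $\|\psi_k^j\|\le X_k^j+\|(\mathcal T\psi^j)_k\|$, and so

$$\|\psi^j\|\le\|X^j\|/(1-\theta).\tag{28}$$

*Scales $j\le j_0$.* Condition on $b^{j-1}$. By (2) and (25), the quantities $\|\tilde b_k^j\|$ and $\rho_k^j(\tilde b^j)$ differ by at most $2s_j^2/\delta$ in mean square from, respectively,

$$\big(\|b_k^{j-1}\|^2+s_j^2n_k\big)^{1/2}\qquad\text{and}\qquad\big(\rho_k^{j-1}(b^{j-1})^2+s_j^2n_k'\big)^{1/2}.$$

Since $f_k^{j-1}(b^{j-1})=0$, the first expression differs from $(1-\varepsilon)$ times the second by at most $s_j|\sqrt{n_k}-(1-\varepsilon)\sqrt{n_k'}|$. By (26) and $\varepsilon^2\bar n\le1$, we get $\mathbb E\|X^j\|^2\lesssim Ts_j^2/\delta$.

*Scales $j>j_0$.* Let $\Xi_k=\|g_k^j\|+\|(\mathcal Tg^j)_k\|+\sqrt p$. The triangle inequality gives $|f_k^j(\tilde b^j)-f_k^{j-1}(b^{j-1})|\le s_j\Xi_k$. Therefore

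$$X_k^j\le(s_j\Xi_k-\tau_j)_+\le\frac{s_j^2\Xi_k^2}{4\tau_j}.$$

Gaussian fourth moments and (26) give $\sum_k\mathbb E\,\Xi_k^4\lesssim TL^2$.

Combining the two ranges with (28), we obtain

$$\mathcal E:=\sum_{j\ge1}\frac{\mathbb E\|\psi^j\|^2}{s_{j+1}^2}\lesssim\frac T{\delta^2}\Big(\frac{j_0}\delta+2^{-j_0}L^4\sum_{i\ge1}i^42^{-i}\Big)\lesssim\frac{T\log L}{\delta^3}.\tag{29}$$

**Step IV: the limit is admissible.** By (29) and the Cauchy–Schwarz inequality, $u=\sum_j\psi^j$ converges in $L^2$, with $\mathbb E\|u\|^2\le\mathcal E/2$. Hence $b^j$ converges in $L^2$ to $b=\sum_js_jg^j+u$.

Let $\rho_k=(p+\|(\mathcal Tb)_k\|^2)^{1/2}\ge1$. Passing to an almost surely convergent subsequence in (27) gives

$$(1-2\varepsilon)\rho_k\le\|b_k\|\le\rho_k.$$

Thus $b$ is admissible. Moreover, $\sum_k\rho_k^2\le pT+\theta^2\sum_k\rho_k^2$, so $\sum_k\rho_k^2\le LT$. It follows that $b^\top\Omega b\ge pT-4\varepsilon LT=pT-2T$. By (25),

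$$\mathbb E\|\mathcal Jb\|^2_{\mathcal S^{-1}}=\mathbb E\,b^\top\Omega b-\mathbb E\,u^\top\Pi u\ge pT-2T-\mathcal E/2.\tag{30}$$

**Step V: the entropy of the output.** Regroup the output as

$$\mathcal Jb=s_1\mathcal Jg^1+\sum_{j\ge1}\big(s_{j+1}\mathcal Jg^{j+1}+\mathcal J\psi^j\big).$$

Given $g^1,\dots,g^j$, the $j$th bracket has law $\mathcal N(\mathcal J\psi^j,s_{j+1}^2\mathcal S)$. Compare these terms with independent centered Gaussians of the same covariances, whose sum is $\mathcal N(0,\mathcal S)$.

Apply the chain rule, convexity and data processing to the partial sums, and then use lower semicontinuity of relative entropy. Since $\mathcal J^\top\mathcal S^{-1}\mathcal J\preceq I$, this gives

$$\mathrm{KL}\big(\mathcal Jb\,\|\,\mathcal N(0,\mathcal S)\big)\le\sum_{j\ge1}\frac{\mathbb E\|\mathcal J\psi^j\|^2_{\mathcal S^{-1}}}{2s_{j+1}^2}\le\frac{\mathcal E}2.$$

With (1) and (30), we conclude that $h(\mathcal Jb)\ge\frac12\log\det(2\pi e\mathcal S)-T-\mathcal E$. The product of any predictor's pdfs is a pdf on output sequences, so $V_T^*\le-h(\mathcal Jb)$. Equations (24) and (29) complete the proof. ∎
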